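# On a Short Proof of the Consistency of Soft Margin Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Steinwart's finite sample bound for soft margin support vector machines with universal kernels. One argument covers both the 2-norm and the 1-norm classifier, including the unregularized offset. It uses only Hoeffding's inequality for a frequency and the density of the continuous functions in $L^1$. The result is stronger than the original: the assumption on the noise and the noise term in the risk bound both disappear, and the probability estimate is slightly better. The idea is to clip the solution and then to count samples in a partition that does not depend on the distribution. An example shows that the usual modern route, through the expected loss of the unclipped solution, cannot give the theorem in its full range of parameters.

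**Keywords:** Support vector machines, universal kernels, consistency, covering numbers, clipping

## 1. Introduction

That support vector machines can learn noisy classification problems arbitrarily well was first proved by Steinwart (2001). His results rest on one finite sample bound, whose proof fills several pages with estimates of slack variables. The purpose of this note is to prove that bound in less than a page.

We first fix the setting. Let $X$ be a compact metric space, $Y:=\{-1,1\}$, and $P$ a Borel probability measure on $X\times Y$ with marginal $P_X$. Write $m(x):=P(y=1|x)-P(y=-1|x)$. The risk of a measurable $f:X\to Y$ is
$$\mathcal R_P(f):=P(f(x)\ne y)=\tfrac12\int(1-mf)\,dP_X .$$
Its smallest value is the Bayes risk $\mathcal R_P=\frac12\int(1-|m|)\,dP_X$, so that
$$\mathcal R_P(f)-\mathcal R_P=\int_{\{mf<0\}}|m|\,dP_X. \tag{1}$$
A classifier maps a training set $T$, drawn from $P^n$, to a decision function $f_T$. It is *universally consistent* if $\mathcal R_P(f_T)\to\mathcal R_P$ in probability for every $P$.

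Let $p:=(1-|m|)/2$ be the noise level and $X^+:=\{p>0\}$. Let $q^*$ and $p^*$ be the infimum and the supremum of $p$, both replaced by $1/4$ if $P_X(X^+)=0$. Theorem 12 of Steinwart (2001) assumes a universal kernel $k$ and $q^*,p^*\in(0,1/2)$. For each $\varepsilon>0$ it provides $c^*,\delta^*>0$ such that the 2-norm soft margin classifier satisfies
$$\Pr{}^*\Big(\mathcal R_P(f_T^{2,k,c/n})\le \mathcal R_P+4\frac{p^*-q^*}{1-2q^*}P_X(X^+)+\varepsilon\Big)\ \ge\ 1-3Me^{-2(\delta/M)^2n} \tag{2}$$
for all $c\ge c^*$, $0<\delta\le\delta^*$ and $n\ge1$. Here $\Pr^*$ is the outer measure of $P^n$, and $M$ is the covering number of $X$ at radius $\delta/\sqrt c$ in the metric of the kernel. A demanding feature of (2) is that its right side depends on $c$ only through $M$, which may grow very slowly or even stay bounded.

Consistency has since been proved in several ways. Steinwart (2002) extended the original technique to all distributions for the 1-norm classifier. Zhang (2004), Steinwart (2005) and Xu et al. (2009) show that the expected convex loss of the solution tends to its optimal value, and then pass to the risk. These proofs are more transparent, but such convergence can fail for parameters covered by (2) (cf. Prop. 5). Chen et al. (2004) and Steinwart et al. (2007) clip the solution to $[-1,1]$, a device related to the squashing of Bartlett (1998). They obtain learning rates, using covering numbers of function classes and refined concentration inequalities. Chen et al. also have to bound the offset.

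Our proof combines three known ideas. The first is clipping. The second is counting samples in small cells, which appears in Steinwart (2001). We use it in the form given by Xu & Mannor (2012) for bounded losses, and their argument is the closest to ours. The third is the pointwise comparison of conditional losses of Zhang (2004) and Bartlett et al. (2006). The contribution of this note is the observation that, used together, each of these takes a few lines and nothing else is needed. After clipping, the counting argument has constants independent of $c$. Since it only involves the oscillation of the solution on a cell, neither the offset nor the size of a function class has to be estimated.

Sections 2 and 3 collect notation and one approximation lemma. Section 4 contains the proof of the bound (cf. Thm. 2), its consequences for consistency, and the example mentioned above.

## 2. Preliminaries

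For a semi-metric $\rho$ on $X$, the covering number $\mathcal N((X,\rho),\varepsilon)$ is the least number of closed $\rho$-balls of radius $\varepsilon$ that cover $X$. We write $t_+:=\max\{t,0\}$. The empirical measure of $T=((x_1,y_1),\dots,(x_n,y_n))$ is denoted by $P_T$, and $\mathbb E_P$, $\mathbb E_T$ are the expectations under $P$, $P_T$.

The proof of the main theorem uses two textbook facts. Firstly, $C(X)$ is dense in $L^1(P_X)$ (cf. Rudin, 1987, Thms. 2.18 and 3.14). Secondly, by the inequality of Hoeffding (1963), every measurable $A\subset X\times Y$ satisfies
$$P^n\big(P(A)-P_T(A)>t\big)\le e^{-2t^2n}\qquad\text{for all } t>0. \tag{3}$$

## 3. Kernels

Let $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ be a continuous kernel on $X$, where the feature map $\Phi$ takes values in a Hilbert space $H$. The functions $\langle w,\Phi(\cdot)\rangle$, $w\in H$, are called *induced*, and $k$ is *universal* if they are dense in $C(X)$ for the supremum norm. The choice of $\Phi$ affects neither these notions nor the classifiers below, since $k$ determines the closed span of $\Phi(X)$ up to isometry.

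The semi-metric $d_k(x,x'):=\|\Phi(x)-\Phi(x')\|$ is continuous, because its square is $k(x,x)-2k(x,x')+k(x',x')$. Hence its balls are Borel sets, and its covering numbers are finite by compactness. For $f=\langle w,\Phi(\cdot)\rangle+b$ we have
$$|f(x)-f(x')|\le\|w\|\,d_k(x,x'), \tag{4}$$
whatever the value of $b\in\mathbb R$.

Let $\mathcal F$ be the set of all measurable functions $X\to[-1,1]$. Universality will be used only through the following lemma.

**Lemma 1** *If $k$ is universal, then the induced functions that belong to $\mathcal F$ are dense in $\mathcal F$ with respect to $L^1(P_X)$.*

**Proof** Let $v\in\mathcal F$ and $0<\eta<1$. Take a continuous function within $\eta$ of $v$ in $L^1(P_X)$ and truncate it at $\pm(1-\eta)$. Approximate the result uniformly within $\eta$ by an induced function $g$. Then $g\in\mathcal F$ and $\int|g-v|\,dP_X\le3\eta$. ■

## 4. The 2-norm and the 1-norm soft margin classifier

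Let $r\in\{1,2\}$ and $c_n>0$. After elimination of the slack variables, the $r$-norm soft margin classifier minimizes
$$\mathcal W(w,b):=\|w\|^2+c_n\sum_{i=1}^n\big(1-y_i(\langle w,\Phi(x_i)\rangle+b)\big)_+^r \tag{5}$$
over $(w,b)\in H\times\mathbb R$ and returns $f_T^{r,k,c_n}:=\operatorname{sign}(\langle w,\Phi(\cdot)\rangle+b)$. Any minimizer may be chosen, and $\operatorname{sign}0$ may be either label.

**Theorem 2** *Let $k$ be a universal kernel on a compact metric space $X$, let $P$ be any Borel probability measure on $X\times Y$, and let $r\in\{1,2\}$. For $0<\varepsilon\le1$ put $\delta^*:=\varepsilon^2/34$. Then there is a $c^*>0$ such that for all $c\ge c^*$, $0<\delta\le\delta^*$ and $n\ge1$,*
$$\Pr{}^*\Big(\mathcal R_P(f_T^{r,k,c/n})\le\mathcal R_P+\varepsilon\Big)\ \ge\ 1-2Me^{-2(\delta/M)^2n},$$
*where $M:=\mathcal N\big((X,d_k),\delta/\sqrt c\big)$. The event even contains a measurable set of at least this probability.*

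For $r=2$ this implies (2), since the noise term there is nonnegative and the case $\varepsilon>1$ is trivial. For $r=1$ it implies Theorem 21 of Steinwart (2001), which is the analogue of (2) with $4M$ in place of $M$.

The plan is as follows. On the training set, the clipped solution does almost as well as a fixed, nearly optimal function $g$. Both functions are bounded and nearly constant on small cells, so the same holds under $P$. A nearly optimal function cannot often have the wrong sign, because replacing it by $m$ at those points would improve it too much.

**Proof** For $v\in\mathcal F$ put $L_v(x,y):=(1-yv(x))^r$. On $[-1,1]$ the map $t\mapsto(1-yt)^r$ takes values in $[0,4]$ and is 4-Lipschitz. Hence Lemma 1 gives a function $g=\langle w^*,\Phi(\cdot)\rangle\in\mathcal F$ with
$$\mathbb E_PL_g\le\inf_{v\in\mathcal F}\mathbb E_PL_v+\delta^*. \tag{6}$$
Set $c^*:=(1+\|w^*\|^2)/\delta^*$, and fix $c$, $\delta$ and $n$ as in the theorem.

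*Representative training sets.* Making $M$ covering balls disjoint, we partition $X$ into Borel cells of $d_k$-diameter at most $2\delta/\sqrt c$. Let $\mathcal A$ consist of the sets $C\times\{y\}$, where $C$ is a nonempty cell and $y\in Y$. Call $T$ *representative* if
$$\sum_{A\in\mathcal A}\big(P(A)-P_T(A)\big)_+\le2\delta. \tag{7}$$
If (7) fails, then one of its at most $2M$ terms exceeds $\delta/M$. By (3) this has probability at most $2Me^{-2(\delta/M)^2n}$. It therefore suffices to bound the risk for representative $T$.

*Comparison on the training set.* Let $(w,b)$ minimize (5) with $c_n=c/n$. Put $f:=\langle w,\Phi(\cdot)\rangle+b$ and let $u:=\max\{-1,\min\{1,f\}\}\in\mathcal F$ be its clipped version. Since $1-yu(x)\le(1-yf(x))_+$, we have
$$\|w\|^2+c\,\mathbb E_TL_u\ \le\ \mathcal W(w,b)\ \le\ \min\{\mathcal W(0,0),\mathcal W(w^*,0)\}\ =\ \min\{c,\ \|w^*\|^2+c\,\mathbb E_TL_g\}.$$
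As $\|w^*\|^2\le c\delta^*\le c$, it follows that
$$\|w\|,\|w^*\|\le\sqrt c\qquad\text{and}\qquad\mathbb E_T(L_u-L_g)\le\delta^*. \tag{8}$$

*Passage to $P$.* By (4) and (8), each of $u$ and $g$ varies by at most $2\delta$ on a cell. Thus $h:=4+L_u-L_g$ takes values in $[0,8]$ and varies by at most $16\delta$ on each $A\in\mathcal A$. With (7) we obtain
$$\mathbb E_Ph-\mathbb E_Th\ \le\ 16\delta+\sum_{A\in\mathcal A}\big(\inf_Ah\big)\big(P(A)-P_T(A)\big)\ \le\ 32\delta.$$
Together with (8) this gives $\mathbb E_P(L_u-L_g)\le33\delta^*$, and so by (6)
$$\mathbb E_P(L_u-L_v)\le34\delta^*=\varepsilon^2\qquad\text{for all }v\in\mathcal F. \tag{9}$$

*Passage to the risk.* Let $D:=\{m\cdot\operatorname{sign}f<0\}$, and define $v:=m$ on $D$ and $v:=u$ elsewhere. Given $x$, the conditional expectation of $(1-yt)^r$ equals $1-m(x)t$ for $r=1$ and $1-2m(x)t+t^2$ for $r=2$. In both cases it is $1-m(x)^2$ at $t=m(x)$, and it is at least $1$ when $m(x)t\le0$. Since $mu\le0$ on $D$, equation (1), the Cauchy–Schwarz inequality and (9) yield
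$$\big(\mathcal R_P(\operatorname{sign}f)-\mathcal R_P\big)^2\ \le\ \int_Dm^2\,dP_X\ \le\ \mathbb E_P(L_u-L_v)\ \le\ \varepsilon^2. \qquad ■$$

We turn to the choice of the sequence $(c_n)$. The next result contains Theorems 15 and 22 and Corollary 16 of Steinwart (2001), which require $\beta<1/\alpha$.

**Theorem 3** *Let $k$ be a universal kernel on a compact metric space $X$ with $\mathcal N((X,d_k),\varepsilon)\in\mathcal O(\varepsilon^{-\alpha})$ for some $\alpha>0$. Let $(c_n)$ be a positive sequence with $nc_n\to\infty$ and $c_n\in\mathcal O(n^{\beta-1})$ for some $0<\beta<2/\alpha$. Then both soft margin classifiers are universally consistent.*

**Proof** Fix $P$ and $\varepsilon\in(0,1]$, and take $\delta:=\delta^*$ and $c:=nc_n$ in the preceding proof. For large $n$ we have $c\ge c^*$, so every representative $T$ gives a risk of at most $\mathcal R_P+\varepsilon$. The left side of (7) is the maximum of $P(U)-P_T(U)$ over the at most $4^M$ unions $U$ of sets in $\mathcal A$. By (3), condition (7) therefore fails with probability at most $4^Me^{-8\delta^2n}$. (This is the usual proof of the Bretagnolle–Huber–Carol inequality, cf. van der Vaart & Wellner, 1996, Prop. A.6.6.) The bound tends to $0$ because $M\in\mathcal O(n^{\alpha\beta/2})$ and $\alpha\beta/2<1$. ■

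In particular we recover Corollaries 17 and 23 of Steinwart (2001).

**Corollary 4** *Let $X\subset\mathbb R^d$ be compact and $k(x,x')=\exp(-\sigma^2\|x-x'\|_2^2)$ with $\sigma>0$. Let $(c_n)$ be a positive sequence with $nc_n\to\infty$ and $c_n\in\mathcal O(n^{\beta-1})$ for some $0<\beta<2/d$. Then both soft margin classifiers are universally consistent.*

**Proof** As in Steinwart (2001), the Taylor series of $\exp(2\sigma^2\langle x,x'\rangle)$ gives a feature map into $\ell_2(\mathbb N_0^d)$, namely
$$\Phi(x)=e^{-\sigma^2\|x\|_2^2}\Big(\sqrt{(2\sigma^2)^{|j|}/j!}\ x^j\Big)_{j\in\mathbb N_0^d}$$
in multi-index notation. So every polynomial multiplied by $e^{-\sigma^2\|x\|_2^2}$ is induced, and $k$ is universal by the Weierstraß approximation theorem. Moreover, $d_k(x,x')^2=2-2k(x,x')\le2\sigma^2\|x-x'\|_2^2$. Hence Theorem 3 applies with $\alpha=d$. ■

It is natural to ask whether one could dispense with clipping and show that the expected loss of the solution itself is nearly optimal. The following example, which is not needed for the results above, shows that one cannot. It satisfies the hypotheses of Theorem 3, and also those of Theorems 15 and 22 of Steinwart (2001), with $\beta=17$ and $\alpha=1/18$. Thus the risk tends to $0$, although the expected loss diverges.

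**Proposition 5** *There are a compact metric space $X$, a universal kernel $k$ with $\mathcal N((X,d_k),\varepsilon)\in\mathcal O(\log(1/\varepsilon))$, and a noise free $P$ with the following property. For $r\in\{1,2\}$ and $c_n=n^{16}$, with probability tending to $1$, every minimizer $(w,b)$ of (5) satisfies*
$$\mathbb E_P\big(1-y(\langle w,\Phi(x)\rangle+b)\big)_+^r\ \ge\ \sqrt n .$$

**Proof** Let $(e_i)_{i\ge1}$ be the unit vectors of $\ell_2$, and let the compact set $X\subset\ell_2$ consist of $0$ and the points
$$a_j:=32^{-j}e_{2j},\qquad z_j:=2^{-j}(e_{2j}+e_{2j+1}),\qquad j\ge1.$$
Put $\Phi(x):=e_1+x$. The vectors $e_1$, $32^j(e_{2j}-e_{2j+1})$ and $2^je_{2j+1}$ induce the functions $1$, $\mathbf 1_{\{a_j\}}$ and $\mathbf 1_{\{z_j\}}$. These span a dense subspace of $C(X)$, so $k$ is universal. All but $\mathcal O(\log(1/\varepsilon))$ points lie within $\varepsilon$ of $0$, which gives the bound on the covering numbers. Let $P$ put mass $2^{-j-1}$ on $(a_j,1)$, mass $8^{-j}$ on $(z_j,-1)$, and the remaining mass $5/14$ on $(0,-1)$.

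For $n\ge2$ choose $j$ with $4^{j-1}<n\le4^j$. With probability at least
$$1-(9/14)^n-\exp(-2^{j-3})-2^{-j}-2^{-j-1},$$
the training set contains $0$ and $a_j$, but neither $z_j$ nor any $a_i$ with $i>3j$. Fix such a $T$, a minimizer $(w,b)$, and $f:=\langle w,\Phi(\cdot)\rangle+b$.

The function $-1+2\sum_{i\le3j}\mathbf 1_{\{a_i\}}$ has zero loss on $T$, and its weight vector has squared norm in $\mathcal O(32^{6j})=\mathcal O(n^{15})$. Hence $\sum_i(1-y_if(x_i))_+^r\in\mathcal O(1/n)$. For large $n$ this gives $f(0)\le-1/2$ and $f(a_j)\ge1/2$.

No $\Phi(x_i)$ has a component along $e_{2j+1}$, so by minimality neither has $w$. Therefore $f(z_j)-f(0)=16^j(f(a_j)-f(0))$, that is,
$$f(z_j)=f(a_j)+(16^j-1)\big(f(a_j)-f(0)\big)\ \ge\ 16^j-1.$$
The point $(z_j,-1)$ alone contributes at least $8^{-j}16^j=2^j\ge\sqrt n$ to the expected loss. ■

## 5. Conclusions

Steinwart's bound follows by comparing the solution with two fixed functions, clipping it, and counting samples. The original proof needs compact subsets of the noisy and the noise free part of each class, a partition adapted to them, and separate estimates of the slack variables for each type of cell. None of this is required here. Nor do we need the tools of the later proofs: minimizers of the regularized expected loss, stability estimates, covering numbers of function classes, or bounds on the offset.

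Universal consistency itself is well known, and the range of $(c_n)$ in Theorem 3 is not claimed to be optimal. The argument uses only the Lipschitz property (4) and cannot exploit further smoothness of the kernel. For that purpose, and for fast learning rates, the finer methods of Chen et al. (2004) and Steinwart et al. (2007) remain the appropriate ones.
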